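# Sharp Design Conditions for Data Augmentation with Elliptic and Hypo-elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a diffusion observed at $n$ times, $\Delta$ apart, commonly replaces each transition by $M$ steps of a numerical scheme. We determine the resulting statistical error jointly in $(n,\Delta,M)$, for a general class of schemes applied to elliptic and hypo-elliptic Stochastic Differential Equations (SDEs). Two rates, $\rho$ and $\omega$, are read off from the cumulants of a single step. As $\Delta\to0$, the laws of the data under the scheme and under the SDE merge in total variation if and only if $n\rho^2\to0$. Posteriors then agree for every prior and every observation regime. For complete observations we go beyond this threshold. The posterior of the scheme is asymptotically a deterministic translate of the exact posterior, by at most a multiple of $\sqrt n\,\omega$ standard deviations. In the hypo-elliptic case neither rate is determined by the weak order. For Langevin dynamics and the weak second order scheme of Iguchi, Beskos and Graham, the sharp condition is $n\Delta^3/M^4\to0$.

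## 1 Introduction

This work concerns the effect of time-discretisation on likelihood-based inference for diffusions. Let $B$ be a standard Brownian motion and consider the SDE on $\mathbb R^d=\mathbb R^{d_R}\times\mathbb R^{d_S}$

$$
\begin{aligned}
dX_{R,t}&=V_{R,0}(X_t,\beta)\,dt+\sum_{k\ge1} V_{R,k}(X_t,\sigma)\,dB_{k,t},\\
dX_{S,t}&=V_{S,0}(X_t,\gamma)\,dt,
\end{aligned}\tag{1.1}
$$

with parameter $\theta=(\beta,\gamma,\sigma)\in\Theta$. We call $X_R$ the rough component and $X_S$ the smooth one. The elliptic case is $d_S=0$. The data depend on the states $X_0,X_\Delta,\dots,X_{n\Delta}$.

Data augmentation (Pedersen, 1995; Roberts and Stramer, 2001) replaces each intractable transition by $M$ steps of a scheme with step-size $\delta=\Delta/M$. The user must choose both the scheme and $M$. We ask which choices leave the inference unchanged.

Earlier work addresses two separate regimes.

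In the high-frequency regime, $M=1$ and $\Delta\to0$. Kessler (1997) treats elliptic models, and Pokern et al. (2009) show that hypo-elliptic ones are sensitive to the choice of scheme. For the latter, central limit theorems hold under $n\Delta^2\to0$ (Ditlevsen and Samson, 2019; Gloter and Yoshida, 2021). This was weakened to $n\Delta^3\to0$ by Iguchi, Beskos and Graham (2022), henceforth IBG, and to $n\Delta^k\to0$ by Iguchi and Beskos (2023). Each is a sufficient condition for a contrast built for the purpose.

In the low-frequency regime, $\Delta$ is fixed and $M\to\infty$. There the total variation error of one transition follows the weak order (Bally and Talay, 1996; Rey, 2024a,b). Density bounds for elliptic SDEs are given by Gobet and Labart (2008) and, at order $M^{-2}$, by IBG. Altschuler et al. (2025) bound the relative entropy for underdamped Langevin dynamics. The result closest to our question is due to Konakov et al. (2014). For the Euler scheme of a non-degenerate diffusion, they show that $n/M^2\to0$ suffices for the joint laws to merge.

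IBG observed that the two regimes call for different terms of their density expansion. We are not aware of a theory that connects the regimes, or of a necessary and sufficient condition for a general scheme. Our contributions are the following.

**(a)** We expand the $M$-step transition law around the exact one, uniformly in $\Delta\le1$ and $M\ge1$. We obtain matching upper and lower bounds for their distance, in terms of an explicit rate $\rho(\Delta,M)$.

**(b)** We prove that $n\rho^2\to0$ is necessary and sufficient for the laws of high-frequency data to merge. Sufficiency holds at all frequencies, and covers partial or noisy observations.

**(c)** For complete observations we identify the limit of the approximate posterior, even when these laws do not merge. Its bias is controlled by a second rate $\omega\le\rho$, in which an error in a cumulant of order $k\ge3$ is damped by $\Delta^{(k-2)/2}$. This explains why such errors can be ignored at high frequency but not at low frequency.

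**(d)** We compute the thresholds and leading biases for four standard schemes. A first order scheme can require fewer imputed points than a second order one.

Section 2 introduces the schemes and the two rates. Section 3 gives the expansion, Section 4 the statistical results, and Section 5 concludes. All proofs are in the Supplementary Material.

**Notation.** Throughout, $\Delta\in(0,1]$ and $\varepsilon=\sqrt\delta$. We write $V_0$ for the drift of (1.1) and $\phi_t$ for its flow. The diffusion coefficient is $V$, whose smooth rows vanish, and $a=VV^\top$. The semigroup is $P_t$ and the generator is $\mathcal L$. For a multi-index $\nu=(\nu_R,\nu_S)\in\mathbb N^d$ we set

$$
\|\nu\|=|\nu_R|+3|\nu_S|,\qquad k_\nu=(|\nu|-2)_+,\qquad \nabla^\nu=\Delta^{\|\nu\|/2}\partial^\nu .
$$

Also $D_t=\mathrm{diag}(t^{1/2}I_{d_R},t^{3/2}I_{d_S})$ and $\langle x\rangle=1+|x|$.

A quantity is $O(b)$ if it is bounded by $Cb\langle x\rangle^m$, where $x$ is the starting point and $C,m$ do not depend on $(x,\theta,\Delta,M)$. For random variables the bound is meant in every $L^q$, $q<\infty$. For a function $w(x,y)$ it is meant in every $L^q(P_\Delta(x,dy))$, and we put $P[w]=\int w(x,y)P_\Delta(x,dy)$. The total variation and Hellinger distances are $d_{TV}$ and $d_H$, with $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

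## 2 Sampling schemes and their cumulant errors

### 2.1 Conditions on the diffusion

Let $A(x)$ be the $d\times d$ matrix whose only non-zero block is the lower left one, $\partial_{x_R}V_{S,0}(x)$. Define

$$
\Sigma(x)=\int_0^1e^{sA(x)}a(x)e^{sA(x)^\top}ds .
$$

This is the covariance of the local Gaussian scheme of IBG at unit step-size.

**(H1)** $\Theta$ is a product of compact convex sets. The coefficients are smooth in $(x,\theta)$, and every derivative that involves $x$ at least once is bounded.

**(H2)** $\Sigma(x)\ge c\langle x\rangle^{-m}I$ for some $c,m>0$ and all $(x,\theta)$.

### 2.2 The class of schemes

A scheme is a Markov kernel $Q$, given by

$$
\bar X^x_\delta=\phi_\delta(x)+D_\delta\,\chi(x,\varepsilon,Z;\theta),\tag{2.1}
$$

where $Z$ is a standard Gaussian vector of fixed dimension. The flow serves only as a centring and need not be computed. We pad $V$ with zero columns to match the dimension of $Z$, and assume the following.

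**(S1)** $\chi$ is smooth, including at $\varepsilon=0$. Each of its derivatives is bounded by $C\langle x\rangle^me^{m|z|}$ for some $C,m$.

**(S2)** At $\varepsilon=0$, $\chi$ is linear in $z$ and its rough part is that of $V(x)z$. The $j$-th Taylor coefficient of $\chi$ in $\varepsilon$ is a polynomial in $z$ of degree at most $j+1$, whose terms of degree $j+1$ do not involve $\beta$.

These conditions describe the usual shape of a stochastic Taylor scheme. They hold for the Euler–Maruyama scheme, the local Gaussian scheme and both weak second order schemes of IBG. A single step need not have a density.

Let $\kappa_\nu$ denote the cumulant with multi-index $\nu\neq0$. The *cumulant error* is

$$
e_\nu(x,\delta;\theta)=\kappa_\nu(\bar X^x_\delta)-\kappa_\nu(X^x_\delta).
$$

It is a smooth function of $(x,\varepsilon,\theta)$, as shown in Section A. Its order $p_\nu\in\frac12\mathbb Z$ is defined by

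$$
e_\nu=\delta^{p_\nu+1}\{\alpha_\nu(x;\theta)+O(\varepsilon)\},\qquad \alpha_\nu\not\equiv0,
$$

with $p_\nu=\infty$ if $e_\nu$ vanishes to all orders. The weak order of the scheme is $p=\min_\nu p_\nu$.

**(S3)** $1\le p<\infty$.

Conditions (H1)–(H2) and (S1)–(S3) are in force from now on.

### 2.3 The two rates

Set $r_\nu=M^{-p_\nu}\Delta^{p_\nu+1-\|\nu\|/2}$, with $r_\nu=0$ if $p_\nu=\infty$. This is the sum of $M$ errors of size $\delta^{p_\nu+1}$, measured in the natural unit $\Delta^{\|\nu\|/2}$. Define

$$
\rho=\sup_\nu r_\nu,\qquad\qquad \omega=\sup_\nu\ r_\nu\,\Delta^{k_\nu/2}.\tag{2.2}
$$

**Lemma 2.1.** *There is a finite set $\mathcal V$, independent of $(\Delta,M)$, such that $\rho=\max_{\nu\in\mathcal V}r_\nu$. Moreover,*

$$
r_\nu\le M^{-p}\Delta^{k_\nu/2},\qquad \rho\ge\delta^{p+1},\qquad \rho^2\le\omega\le\rho\le M^{-p}.
$$

For fixed $\Delta$, both rates are of order $M^{-p}$. They carry new information when $\Delta\to0$.

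## 3 Expansion of the iterated scheme

**Theorem 3.1.** *For every $L$ there is a function $w(x,y)$, with $P[w]=0$ and $w=O(\rho)$, such that*

$$
Q^M(x,dy)=\{1+w(x,y)\}\,P_\Delta(x,dy)+R(x,dy),\qquad |R|(x,\mathbb R^d)=O(\rho^L),
$$

*uniformly in $\Delta\in(0,1]$, $M\ge1$ and $\theta\in\Theta$.*

We outline the argument. From the exact semigroup and the cumulant errors we build an approximation $U_j$ of $Q^j$. This is an iterated Lindeberg expansion, of the kind used by Alfonsi and Bally (2021) and Rey (2024b). The smoothing of the exact diffusion shows that $F_j=Q^j-U_j$ satisfies $F_{i+j}\approx F_iF_j$. A crude bound on $F_j$ therefore improves itself to any order. The last step is in the spirit of the method of compositions for the central limit theorem (Senatov, 1998).

**Theorem 3.2.** *We have $d_H(Q^M(x,\cdot),P_\Delta(x,\cdot))=O(\rho)$. For every compact set $\mathcal K$ there are $c,C>0$ such that, for all $x\in\mathcal K$ and all $\theta,\Delta,M$,*

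$$
d_{TV}(Q^M(x,\cdot),P_\Delta(x,\cdot))\ \ge\ c\max_{\nu\in\mathcal V}r_\nu|\alpha_\nu(x;\theta)|-C\rho(\sqrt\Delta+\rho).
$$

Thus errors in different cumulants cannot cancel each other, whatever the value of $M$.

## 4 Results for statistical inference

From now on $\Delta$ and $M$ may depend on $n$. Let $\mathbb P^n_\theta$ be the law of $(X_0,\dots,X_{n\Delta})$. Let $\bar{\mathbb P}^n_\theta$ be the law of the chain with kernel $Q^M$ and the same initial distribution.

### 4.1 General observation regimes

**Theorem 4.1 (Sharp design condition).**

*(i) Suppose that $\sup_t\mathbb E_\theta|X_t|^q\le C_q$ for all $q$. Then $d_{TV}(\mathbb P^n_\theta,\bar{\mathbb P}^n_\theta)\le C\sqrt n\,\rho$, where $C$ depends on $\theta$ only through the constants $C_q$.*

*(ii) Suppose also that $X$ is stationary with a law of full support, and that $\alpha_\nu(\cdot\,;\theta)\not\equiv0$ for $\nu\in\mathcal V$. If $\Delta\to0$ and $\rho\to0$, then*

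$$
d_{TV}(\mathbb P^n_\theta,\bar{\mathbb P}^n_\theta)\to0\quad\Longleftrightarrow\quad n\rho^2\to0 .
$$

The condition on $\alpha_\nu$ is automatic if the orders $p_\nu$ are computed at the given $\theta$, that is, with $\Theta=\{\theta\}$.

**Corollary 4.1.** *Let the moment bounds in (i) hold uniformly on $\Theta$. Take any prior, and let the data be drawn from any kernel given $(\theta,X_0,\dots,X_{n\Delta})$. Then the exact and approximate posteriors of $(\theta,X_0,\dots,X_{n\Delta})$ are at total variation distance at most $C\sqrt n\,\rho$, in expectation under the exact prior predictive law.*

### 4.2 Complete observation regime

The condition $n\rho^2\to0$ protects every aspect of the model. Much less may be needed for $\theta$ alone. Let $\theta^\dagger$ be the true value.

**(H3)** Under $\theta^\dagger$ the process is stationary, and its law $\mu$ has all moments. For each $m$ there is $C$ such that $|\mathrm{Cov}(f(X_0),f(X_t))|\le C(1+t)^{-2}$ whenever $|f|\le\langle\cdot\rangle^m$.

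**(H4)** $\theta^\dagger$ is an interior point of $\Theta$, and the prior $\Pi$ has a continuous positive density. For some $c>0$ and all $\beta$,

$$
\int|V_{R,0}(x,\beta)-V_{R,0}(x,\beta^\dagger)|^2\mu(dx)\ge c|\beta-\beta^\dagger|^2 .
$$

The same inequality holds for $V_{S,0}$ in $\gamma$, and for $a$ in $\sigma$.

Let $\Pi_n$ be the exact posterior given $X_0,\dots,X_{n\Delta}$, with the likelihood taken conditionally on $X_0$. Let $\bar\Pi_n$ be the posterior obtained when the transition density is replaced by the density of the absolutely continuous part of $Q^M$. Both are computed from data generated by the SDE. We use the normalised parameter

$$
v(\theta)=\big(\Delta^{1/2}(\beta-\beta^\dagger),\ \Delta^{-1/2}(\gamma-\gamma^\dagger),\ \sigma-\sigma^\dagger\big),
$$

and regard the posteriors as laws of $\sqrt n\,v(\theta)$.

At $\theta^\dagger$, put $\dot m_i=(I+A/2)\partial_{\theta_i}V_0$. Put $\dot\Sigma_i=\partial_{\theta_i}\Sigma$ if $\theta_i$ is a coordinate of $\sigma$, and $\dot\Sigma_i=0$ otherwise. The matrix

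$$
\mathcal I_{ij}=\int\Big\{\dot m_i^\top\Sigma^{-1}\dot m_j+\tfrac12\mathrm{tr}\big(\Sigma^{-1}\dot\Sigma_i\Sigma^{-1}\dot\Sigma_j\big)\Big\}d\mu\tag{4.1}
$$

is the block-diagonal precision matrix of Gloter and Yoshida (2021) and IBG.

Let $e_{(1)}$ and $e_{(2)}$ be the vector and the matrix of cumulant errors of orders one and two. Their accumulated versions are

$$
\mathsf m=\sum_{j=0}^{M-1}e^{jA/M}D_\Delta^{-1}e_{(1)},\qquad
\mathsf C=\sum_{j=0}^{M-1}e^{jA/M}D_\Delta^{-1}e_{(2)}D_\Delta^{-1}e^{jA^\top/M}.
$$

**Theorem 4.2 (Limit of the approximate posterior).** *Assume (H3)–(H4). Let $\Delta\to0$ and $n\Delta\to\infty$, and suppose that*

$$
\omega=o(\sqrt\Delta),\qquad \rho\le n^{-\eta}\ \text{ for some }\eta>0 .\tag{4.2}
$$

*There are random vectors $\mathcal Z_n\Rightarrow\mathcal N(0,\mathcal I)$ and deterministic vectors $v_n^*=v(\theta_n^*)$, with $|v_n^*|\le C\omega$, for which the following hold.*

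*(i) In probability under $\theta^\dagger$,*

$$
d_{TV}\big(\Pi_n,\ \mathcal N(\mathcal I^{-1}\mathcal Z_n,\ \mathcal I^{-1})\big)\to0,\qquad
d_{TV}\big(\bar\Pi_n,\ \mathcal N(\mathcal I^{-1}\mathcal Z_n+\sqrt n\,v_n^*,\ \mathcal I^{-1})\big)\to0 .
$$

*(ii) The two posteriors merge in total variation if and only if $\sqrt n\,v_n^*\to0$.*

*(iii) If $\rho/\omega$ is bounded, then $v_n^*=-\mathcal I^{-1}\mathsf b+o(\omega)$, where*

$$
\mathsf b_i=\int\Big\{\dot m_i^\top\Sigma^{-1}\mathsf m+\tfrac12\mathrm{tr}\big(\Sigma^{-1}\dot\Sigma_i\Sigma^{-1}\mathsf C\big)\Big\}d\mu .\tag{4.3}
$$

By Lemma 2.1, (4.2) holds whenever $n\omega^2$ is bounded. Hence **$n\omega^2\to0$ always suffices for the approximate posterior to be asymptotically exact.**

Posteriors under a fixed misspecified model are known to centre near a pseudo-true value (Kleijn and van der Vaart, 2012). Here we also find that the spread and the random centring remain the exact ones. Only a deterministic displacement is left.

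**Remark 4.1.** For elliptic SDEs we have $\|\nu\|=|\nu|$, so $\omega\le\delta^p$ and $n\delta^{2p}\to0$ suffices. Consider the Euler–Maruyama scheme for a scalar SDE with non-constant diffusion coefficient. The third cumulant gives $\rho=\sqrt\Delta/M$, whereas $\omega=\Delta/M$. With $M=1$ the laws of the data never merge, because $n\Delta\to\infty$. The posteriors nevertheless merge if $n\Delta^2\to0$.

### 4.3 Application to Langevin dynamics

Consider the scalar system

$$
dX_R=-\{\beta X_R+U'(X_S)\}dt+\sigma\,dB,\qquad dX_S=\gamma X_R\,dt,
$$

with positive parameters and $\gamma^\dagger=1$. Let $U$ be such that (H1) and (H3) hold. Section E derives the table below. Its last column applies under (4.2), with $\beta$ and $\sigma$ at their true values.

| Scheme | Weak order | $\rho=\omega$ | Leading displacement |
|---|---|---|---|
| Euler–Maruyama | 1 | $M^{-1}$ | cancels, so that $v_n^*=o(\omega)$ |
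| Elliptic scheme of IBG, applied unchanged | 2 | $M^{-2}$ | $\sigma_n^*/\sigma-1\sim 1/(4M^2)$ |
| Local Gaussian | 1 | $\Delta M^{-1}$ | $\sigma_n^*/\sigma-1\sim-\beta\delta(2-M^{-2})/4$ |
| Hypo-elliptic scheme of IBG | 2 | $\Delta^{3/2}M^{-2}$ | $\gamma_n^*-1=\delta^2\{\beta^2-\mu(U'')+o(1)\}/6$ |

In the last three rows the bound $|v_n^*|\le C\omega$ is attained, provided $\beta^2\ne\mu(U'')$ in the last. For these schemes, within the range (4.2), the posterior is asymptotically exact if and only if $n\omega^2\to0$.

For the last row this reads $n\Delta^3/M^4\to0$. The exponent of $\Delta$ is the one IBG obtained for their contrast at high frequency. The rate in $M$ is the one they obtained for elliptic models at low frequency.

The middle rows show that weak order does not rank schemes for inference. When $M\Delta\to0$, the first order scheme has the smaller bias.

## 5 Conclusions

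The statistical error of data augmentation is governed by the orders of finitely many one-step cumulant errors, with smooth coordinates given weight three. These orders determine exactly when the laws of high-frequency data merge. After damping the higher cumulants, they also control the displacement of the posterior.

The rate $\omega$ is in general only an upper bound for that displacement, as the Euler–Maruyama example shows. We have not treated drifts with unbounded derivatives, models with several layers of smooth components, or the signed density schemes of IBG.

# Supplementary Material

Section A collects preliminaries and Section B proves Theorem 3.1. Section C proves Theorems 3.2 and 4.1, Section D proves Theorem 4.2, and Section E treats the example.

For a signed kernel $F$ we write $F\in\mathcal T(b)$ if $\int\langle y\rangle^k|F|(x,dy)=O(b)$ for every $k$. Clearly $\mathcal T(b)\mathcal T(b')\subset\mathcal T(bb')$. Bounds on the coefficients of differential operators are understood to hold for all their derivatives too.

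## A Preliminaries

### A.1 Rescaling

Put $Y_s=D_\Delta^{-1}\{X^x_{s\Delta}-\phi_{s\Delta}(x)\}$ and $W_s=\Delta^{-1/2}B_{s\Delta}$ for $s\in[0,1]$. Then $dY=b(s,Y)ds+\varsigma(s,Y)dW$, where

$$
b(s,y)=\Delta D_\Delta^{-1}\{V_0(\phi_{s\Delta}(x)+D_\Delta y)-V_0(\phi_{s\Delta}(x))\},\qquad
\varsigma(s,y)=V(\phi_{s\Delta}(x)+D_\Delta y).
$$

The $y$-derivatives of order $k\ge1$ of $b$ and $\varsigma$ are bounded by $C\Delta^{(k-1)/2}$ and $C\Delta^{k/2}$, uniformly in $x$ and $y$. Both coefficients are smooth in $(x,\sqrt\Delta,\theta)$ up to $\Delta=0$, where they equal $A(x)y$ and $V(x)$. The standard estimates for stochastic flows (Kunita, 1990; Nualart, 2006, Section 2.2) give the following.

**(R)** The process $Y$, the derivatives of its flow, its inverse Jacobian and its derivatives in $(x,\sqrt\Delta,\theta)$ are $O(1)$ in every Malliavin–Sobolev norm. The flow from $s$ to $s'$ has Jacobian $e^{(s'-s)A(x)}+O(\sqrt\Delta)$ and $k$-th derivative $O(\Delta^{(k-1)/2})$. At $\Delta=0$, $Y_1$ has law $\mathcal N(0,\Sigma(x))$.

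Let $Y^\delta$ denote $Y_1$ with $\Delta$ replaced by $\delta$. Then $e_\nu=\varepsilon^{\|\nu\|}\{\kappa_\nu(\chi)-\kappa_\nu(Y^\delta)\}$, which is smooth in $(x,\varepsilon,\theta)$.

### A.2 Proof of Lemma 2.1

The coefficient of $\Delta^{j/2}$ is a polynomial in $y$ of degree at most $j+1$ for $b$, and at most $j$ for $\varsigma$. The terms of top degree do not involve $\beta$. By induction, the $j$-th Taylor coefficient of $Y^\delta$ lies in the Wiener chaoses of order at most $j+1$, and its $\beta$-derivatives lie in those of order at most $j$. By (S2) the same is true of $\chi$.

A joint cumulant of $k$ Gaussian polynomials is a sum over connected diagrams. It therefore vanishes unless the degrees add up to at least $2(k-1)$. This classical count (James and Mayne, 1962) gives, for $|\nu|\ge2$ and $\zeta\in\{\chi,Y^\delta\}$,

$$
\kappa_\nu(\zeta)=O(\varepsilon^{|\nu|-2}),\qquad \partial_\beta\kappa_\nu(\zeta)=O(\varepsilon^{|\nu|-1}).\tag{A.1}
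$$

Hence $p_\nu+1-\|\nu\|/2\ge k_\nu/2$ for all $\nu$. This proves $r_\nu\le M^{-p}\Delta^{k_\nu/2}$, and so $r_\nu^2\le\omega$. An index with $p_\nu=p$ has $r_\nu\ge\delta^p\Delta\ge\delta^{p+1}$.

Finally, the pairs $(p_\nu,\,p_\nu+1-\|\nu\|/2)$ with $p_\nu<\infty$ lie in $(\frac12\mathbb N)^2$. Any subset of this lattice has finitely many minimal elements. We take one index for each of them to form $\mathcal V$. ∎

### A.3 Integration by parts

A *word* of duration $t=\sum t_i$ is an operator

$$
\mathcal W=\mathcal D_0P^{\theta_1}_{t_1}\mathcal D_1\cdots P^{\theta_k}_{t_k}\mathcal D_k,\qquad \mathcal D_i=\sum_\nu c_{i,\nu}\nabla^\nu,\quad c_{i,\nu}=O(1),
$$

where $k$ and the orders of the $\mathcal D_i$ are bounded.

**Lemma A.1.** *Fix $u_0>0$. If $u_0\Delta\le t\le\Delta$, then $\mathcal Wf(x)=\mathbb E[\Phi f(X^x_t)]$ with $\Phi=O(1)$. Here $X$ uses the parameter $\theta_i$ on the $i$-th time interval. In particular $\mathcal W\in\mathcal T(1)$. The weight $\Phi$ is multilinear in the coefficients and involves finitely many of their derivatives.*

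*Proof.* Rescale $X$ as in Section A.1, around its piecewise drift flow. By the chain rule and (R),

$$
\mathcal Wf(x)=\sum_\nu\mathbb E[\Phi_\nu\nabla^\nu f(X_t)],
$$

with $\Phi_\nu=O(1)$ in all Sobolev norms. Here $\nabla$ is differentiation in the rescaled variable. Malliavin integration by parts (Nualart, 2006, Proposition 2.1.4) proves the claim, once we know that the Malliavin matrix of $Y_{t/\Delta}$ has inverse $O(1)$.

One of the intervals has length at least $u_0\Delta/k$. Let $s$ be its right endpoint and let $u\le u_0/k$. The Malliavin matrix of $Y_{s/\Delta}$ dominates the contribution of $[s-u\Delta,s]$. By (R) at scale $u\Delta$, this contribution is

$$
D_u\{\Sigma(X_{s-u\Delta})+O(\sqrt u)\}D_u .
$$

By (H2) and Markov's inequality, its least eigenvalue exceeds $u^{3+1/4}$ outside an event of probability $O(u^L)$, for every $L$. As $u$ is arbitrary, the inverse matrix at time $s$ is $O(1)$. The flow after time $s$ has inverse Jacobian $O(1)$, so the same holds at time $t$. ∎

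We also use the theorem of Watanabe (1987), with the truncation of Yoshida (1992), in the following form.

**(W)** Let $F_\varepsilon$ and $\Phi_\varepsilon$ be Wiener functionals that are smooth in $\varepsilon$ in all Sobolev norms, with Taylor coefficients in finite sums of chaoses. Let $F_0$ be a non-degenerate vector in the first chaos, with density $\mathsf g$. If $F_\varepsilon$ is uniformly non-degenerate, then the measure $f\mapsto\mathbb E[\Phi_\varepsilon\partial^\nu f(F_\varepsilon)]$ equals

$$
\mathsf g\sum_{j<L}\varepsilon^jq_j+O(\varepsilon^L)
$$

in polynomially weighted total variation, where the $q_j$ are polynomials. For the law of $F_\varepsilon$ itself, non-degeneracy at $\varepsilon=0$ suffices.

The result follows from Taylor's formula and integration by parts. Its constants are therefore polynomial in the norms involved, and in our applications polynomial in $\langle x\rangle$.

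## B Proof of Theorem 3.1

### Step 1. Truncation

Let $\Upsilon$ be a smooth cut-off, equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. For a small $\eta_0>0$, replace $\chi$ by

$$
Vz+\Upsilon(\varepsilon^{\eta_0}x)(\chi-Vz).
$$

The two functions differ only where $\varepsilon^{-1}\le|x|^{1/\eta_0}$. The new scheme therefore satisfies (S1)–(S3), with the same Taylor coefficients.

The rough part of $\chi-Vz$ is $O(\varepsilon)$, and by (S3) its mean is $O(\varepsilon^2)$. The smooth part is $O(1)$. Choose $\eta_0$ so small that, on the support of the cut-off, one factor $\varepsilon$ absorbs the powers of $\langle x\rangle$ in these bounds and in those for the first $x$-derivatives.

One step is then $\phi_\delta(x)+\varepsilon V(x)Z$, plus a term bounded by $C\varepsilon e^{m|Z|}$ whose mean is bounded by $C\varepsilon^2$. The Burkholder and Gronwall inequalities give $\max_{j\le M}|\bar X_{j\delta}|=O(1)$. Thus $Q^j\in\mathcal T(1)$ for $j\le M$.

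The original and truncated chains coincide outside an event of probability $O(\varepsilon^L)$, for every $L$. Since $\rho\ge\delta^{p+1}$, it suffices to treat the truncated scheme.

### Step 2. A crude bound

**Lemma B.1.** *If $u_0M\le j\le M$, then $Q^j-P_{j\delta}\in\mathcal T(M^{-1/2})$.*

*Proof.* Let $h=1/M$. After adding independent coordinates to $W$, take $Z_{i+1}=h^{-1/2}(W_{(i+1)h}-W_{ih})$. The rescaled chain $\bar Y_i=D_\Delta^{-1}\{\bar X_{i\delta}-\phi_{i\delta}(x)\}$ satisfies

$$
\bar Y_{i+1}=\bar Y_i+h\,b(ih,\bar Y_i)+h^{1/2}\varsigma(ih,\bar Y_i)Z_{i+1}+R_i(\bar Y_i,Z_{i+1}).
$$

The remainder $R_i$ is the sum of $D_h(\chi-Vz)$ and the $O(h^2)$ error of an Euler step for $\dot y=b$. So $R_i$ and its derivatives in $(y,z)$ are $O(h)$. The $z$-averages of $R_i$ and of its $y$-derivatives are $O(h^{3/2})$.

A $y$-derivative of $\chi$ carries a factor $\sqrt\Delta$, and $\sqrt{h\Delta}=\varepsilon$. By Step 1, the Jacobian of the whole step is therefore $I+J_i$, where $|J_i|\le Ch^{1/2}e^{m|z|}$ and the $z$-average of $J_i$ is at most $Ch$. These constants do not depend on $x$ or $y$.

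Apply the Burkholder and Gronwall inequalities in turn to the chain and to its first two Malliavin derivatives. They give first $\|\bar Y_i\|_{2,q}=O(1)$. Applied to the differences, as for the Euler scheme, they then give

$$
\|\bar Y_j-Y_{jh}\|_{2,q}=O(h^{1/2}).
$$

Indeed, the terms $R_i$ accumulate to $O(h^{1/2})$. Their direct contribution to the first derivative is $h^{-1/2}\partial_zR_i=O(h^{1/2})$. In the second derivative, the term $h^{-1}\partial_z^2R_i=O(1)$ is confined to the diagonal squares, whose total area is $h$.

Write $F=Y_{jh}$ and $E=\bar Y_j-F$. Let $\Gamma$ be the Malliavin matrix of $F$, let $\mathsf D$ be the Malliavin derivative, and put $\pi=\Upsilon(8\,\mathrm{tr}(\Gamma^{-1})\|\mathsf DE\|^2)$. Then $\mathbb P(\pi\ne1)=O(h^L)$ for every $L$. On $\{\pi\neq0\}$, the Malliavin matrix of $F+uE$ is at least $\lambda_{\min}(\Gamma)/4$ for all $u\in[0,1]$. One integration by parts gives

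$$
\mathbb E[\pi\{f(F+E)-f(F)\}]=\int_0^1\mathbb E[\pi\,\partial f(F+uE)\cdot E]\,du=\int_0^1\mathbb E[f(F+uE)\Phi_u]\,du,
$$

with $\Phi_u=O(h^{1/2})$. Hölder's inequality handles the polynomial weights. ∎

### Step 3. The approximation

Define $d_\nu(x)$ by the formal identity

$$
\sum_\nu d_\nu\xi^\nu=\exp\Big(\sum_{\nu\ne0}\Delta^{-\|\nu\|/2}e_\nu\,\xi^\nu/\nu!\Big).
$$

The right side is a ratio of moment generating functions. Hence $Qf=\sum_\nu d_\nu P_\delta\nabla^\nu f$ for every polynomial $f$. For $\nu\ne0$,

$$
d_\nu=\frac{\Delta^{-\|\nu\|/2}e_\nu}{\nu!}+O\Big(\frac{\rho^2}{M^2}\Big)=O\Big(\frac{r_\nu+\rho^2}{M}\Big),\qquad d_\nu=O(M^{-|\nu|/2}).\tag{B.1}
$$

Fix large integers $N$ and $K$, and set

$$
G=\sum_{0<|\nu|<N}d_\nu P_\delta\nabla^\nu,\qquad \tilde Q=P_\delta+G .
$$

Let $U_j^{(k)}$ be the sum of the terms of $(P_\delta+G)^j$ that contain exactly $k$ factors $G$. Put $U_j=\sum_{k\le K}U_j^{(k)}$.

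The operator $U_j^{(k)}$ has at most $M^k$ terms, each equal to $(\rho/M)^k$ times a word of duration $j\delta$. Apply Lemma A.1 and condition the weights on $X_\Delta$. This gives $U_M=(1+w)P_\Delta$ with $w=O(\rho)$. Also $P[w]=0$, because $G1=0$. It remains to bound $Q^M-U_M$.

**Lemma B.2.** *There is $M_0$ such that, for $M\ge M_0$ and any word $\mathcal W$ as in Lemma A.1, both $(Q-\tilde Q)\mathcal W$ and $\mathcal W(Q-\tilde Q)$ belong to $\mathcal T(M^{-N/2})$.*

*Proof.* Regard $\zeta\in\{\chi,Y^\delta\}$ as a random field in the starting point $y$, and put $\Xi_u(y)=\phi_\delta(y)+uD_\delta\zeta(y)$. Let $\mathcal R^l_\zeta f(y)$ be the expected difference between $f(\Xi_1(y))$ and its Taylor polynomial of degree $l-1$ about $\Xi_0(y)$. Since $Q$ and $\tilde Q$ agree on polynomials of degree below $N$,

$$
Q-\tilde Q=\mathcal R^N_\chi-\sum_{|\nu|<N}d_\nu\,\mathcal R_{Y^\delta}^{N-|\nu|}\nabla^\nu .\tag{B.2}
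$$

By Taylor's formula, $\mathcal R^l_\zeta f$ is $M^{-l/2}$ times a finite sum of terms $\int_0^1\mathbb E[c\,(\nabla^\lambda f)\circ\Xi_u]du$, with $c=O(1)$. Each $\nabla^\lambda\mathcal W$ is a word. So (B.1) and Lemma A.1 give the bound for $(Q-\tilde Q)\mathcal W$.

For the other product, let $\pi(y)=\Upsilon(\varepsilon|\partial_y\zeta(y)|^2)$. Insert $1=\pi+(1-\pi)$ in the expectation that defines $\mathcal R^l_\zeta$. On the support of $\pi$,

$$
|D_\Delta^{-1}\,\partial\Xi_u\,D_\Delta-I|\le C(M^{-1}+\varepsilon^{1/2})\le\tfrac12
$$

for $M\ge M_0$. The chain rule can therefore be inverted:

$$
\pi c\,(\nabla^\lambda f)\circ\Xi_u=\sum_{|\lambda'|\le|\lambda|}c_{\lambda'}\nabla^{\lambda'}(f\circ\Xi_u).\tag{B.3}
$$

All derivatives of the random fields $c_{\lambda'}$ are $O(1)$. By Sobolev embedding, their polynomially weighted supremum norms have all moments. For each realisation, apply Lemma A.1 to the word $\mathcal Wc_{\lambda'}\nabla^{\lambda'}$, and then take expectations. The part carrying $\pi$ lies in $\mathcal T(M^{-l/2})$.

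The field $1-\pi$ and its derivatives are $O(\varepsilon^L)$ for every $L$, and $\varepsilon\le M^{-1/2}$. In the part carrying $1-\pi$, we treat the value at $\Xi_1$ and the Taylor polynomial separately. Formula (B.3) holds without a cut-off for $\Xi_0$, and for $\Xi_1$ when $\zeta=Y^\delta$. This is because these maps are flows, with scaled inverse Jacobian $O(1)$. When $\zeta=\chi$, the value at $\Xi_1$ in (B.2) involves no derivative of $f$. So this part also lies in $\mathcal T(M^{-l/2})$, and (B.1) completes the proof. ∎

### Step 4. Self-improvement

Let $t_M=M^{1-N/2}+\rho^{K+1}$. We have

$$
\begin{aligned}
QU_j-U_{j+1}&=(Q-\tilde Q)U_j+GU_j^{(K)},\\
U_jQ-U_{j+1}&=U_j(Q-\tilde Q)+U_j^{(K)}G .
\end{aligned}\tag{B.4}
$$

For $u_0M\le j<M$, both expressions lie in $\mathcal T(t_M/M)$, by Lemmas A.1 and B.2.

Let $i,j\ge u_0M$ with $i+j\le M$. Telescoping shows that $Q^iU_j$ and $U_iQ^j$ both equal $U_{i+j}$ modulo $\mathcal T(t_M)$. So does $U_iU_j$, since the difference consists of terms with more than $K$ factors $G$. With $F_j=Q^j-U_j$, we conclude that

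$$
F_iF_j=Q^{i+j}-Q^iU_j-U_iQ^j+U_iU_j=F_{i+j}\quad\text{modulo }\mathcal T(t_M).
$$

Lemma B.1 and the bound $\rho\le1/M$ give $F_j\in\mathcal T(M^{-1/2})$. Split $M$ into $J$ nearly equal parts, and take $u_0=1/(2J)$. Then $F_M\in\mathcal T(M^{-J/2}+t_M)$. Hence, for any $L$ and all sufficiently large $N$ and $K$,

$$
F_M\in\mathcal T(M^{-L}).\tag{B.5}
$$

For bounded $M$ this is trivial, so (B.5) holds for all $M\ge1$.

### Step 5. Small values of $M$

Suppose that the covariance of $\chi$ at $\varepsilon=0$ differs from $\Sigma$ for some $(x,\theta)$. Then some $\nu$ with $|\nu|=2$ has $r_\nu=M^{1-\|\nu\|/2}\ge M^{-2}$, and (B.5) proves the theorem.

Otherwise $\chi$ and $Y^\delta$ have the same non-degenerate Gaussian law at $\varepsilon=0$. If $M\ge\varepsilon^{-1/2}$, then (B.5) again suffices, since $\rho\ge\delta^{p+1}$. So let $M<\varepsilon^{-1/2}$.

The operator $G$ depends on $(\Delta,M)$ only through $\delta$, so we may study it with $\Delta=\delta$. At that scale $d_\nu=O(\varepsilon)$, and Lemma A.1 gives $G\in\mathcal T(\varepsilon)$.

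By (W), the laws of $\chi$ and $Y^\delta$ equal $\bar{\mathsf p}(-\partial)\mathsf g$ and $\mathsf p(-\partial)\mathsf g$ up to $O(\varepsilon^L)$. Here $\bar{\mathsf p}$ and $\mathsf p$ are polynomials in $(\varepsilon,\xi)$ that equal $1$ at $\varepsilon=0$. Modulo $\varepsilon^L$, the series $\sum d_\nu\xi^\nu$ equals $\bar{\mathsf p}/\mathsf p$, which is a polynomial in $\xi$ to that order. Once $N$ exceeds its degree, (W) shows that $\tilde Q$ and $Q$ have the same expansion. Thus $Q-\tilde Q\in\mathcal T(\varepsilon^L)$.

Now $U_j^{(k)}\in\mathcal T((M\varepsilon)^k)$ for all $j\le M$. Telescoping (B.4) from $j=0$ gives

$$
F_M\in\mathcal T\big(M\varepsilon^L+(M\varepsilon)^{K+1}\big).
$$

As $M\varepsilon\le\varepsilon^{1/2}$, this is an arbitrarily high power of $\varepsilon$, and hence of $\rho$. ∎

## C Proofs of Theorems 3.2 and 4.1

### C.1 Proof of Theorem 3.2

Write $Q^M(x,\cdot)=\ell\,P_\Delta(x,\cdot)+Q^\perp$, with $Q^\perp$ singular. The mass of $|R|$ is $P[|\ell-1-w|]+Q^\perp(\mathbb R^d)$. Also

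$$
(\sqrt\ell-1)^2\le2w^2+2|\ell-1-w|.
$$

Theorem 3.1 with $L=2$ therefore gives $d_H^2=O(\rho^2)$.

For the lower bound, let $f$ be smooth with derivatives of polynomial growth, and let $\mathsf G\sim\mathcal N(0,\Sigma(x))$. The operators $U_M^{(k)}$ with $k\ge2$ contribute $O(\rho^2)$ to $P[wf(Y_1)]$. In $U_M^{(1)}$ we use (B.1), freeze the coefficients at $x$, and linearise the flow by (R). This yields

$$
P[wf(Y_1)]=\sum_{0<|\nu|<N}\frac{\Delta^{-\|\nu\|/2}e_\nu(x)}{\nu!}\sum_{j=0}^{M-1}\mathbb E\big[(e^{jA^\top/M}\partial)^\nu f(\mathsf G)\big]+O(\rho\sqrt\Delta+\rho^2).\tag{C.1}
$$

Take $f(y)=e^{\mathrm i\xi^\top y}$ with $|\xi|\le1$, and let $N>|\nu|$ for all $\nu\in\mathcal V$. Up to an error of the same size, the right side of (C.1) is $e^{-\xi^\top\Sigma\xi/2}(\mathcal S_M\mathsf q)(\xi)$, where

$$
\mathsf q(\xi)=\sum_{0<|\nu|<N}\frac{r_\nu\alpha_\nu(x)}{\nu!}(\mathrm i\xi)^\nu,\qquad
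(\mathcal S_M\mathsf q)(\xi)=\frac1M\sum_{j=0}^{M-1}\mathsf q(e^{jA^\top/M}\xi).
$$

Since $A^2=0$, the operator $\mathsf N=(A^\top\xi)\cdot\partial_\xi$ is nilpotent on polynomials of degree below $N$. Now $\mathcal S_M=M^{-1}\sum_je^{j\mathsf N/M}$ is a polynomial in $\mathsf N$ with constant term $1$ and bounded coefficients. Its inverse is therefore bounded, uniformly in $M$ and $x\in\mathcal K$. It follows that

$$
\sup_{|\xi|\le1}|\mathcal S_M\mathsf q(\xi)|\ge c\max_{\nu\in\mathcal V}r_\nu|\alpha_\nu(x)| .
$$

As $|f|=1$, this proves the lower bound. ∎

### C.2 Proof of Theorem 4.1 and Corollary 4.1

We use the classical link between total variation and the Hellinger process (Jacod and Shiryaev, 2003, Chapter V), and include the short argument. Work under $\mathbb P^n_\theta$. Let $\ell_i$ and $H_i$ be the likelihood ratio and the Hellinger distance of the $i$-th transition. Put $S_k=\prod_{i\le k}\sqrt{\ell_i}$.

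(i) Let $T$ be the first $k$ with $|S_k-1|>1/2$, or $n$ if there is none. Then

$$
1-\mathbb ES_T=\mathbb E\sum_{i\le T}S_{i-1}H_i^2\le\tfrac32\sum_{i\le n}\mathbb EH_i^2\le Cn\rho^2 .
$$

Since $\mathbb ES_T^2\le1$, we get $\mathbb E(S_T-1)^2\le2Cn\rho^2$. Finally,

$$
d_{TV}=\mathbb E(1-S_n^2)_+\le2\,\mathbb E|1-S_T|\le C'\sqrt n\,\rho.
$$

(ii) Suppose that $d_{TV}\to0$, so that $S_n\to1$ in probability. We have $\mathbb E[S_n\exp(\sum_iH_i^2)]\le1$, because $(1-u)e^u\le1$. Hence $\sum_iH_i^2\to0$ in probability.

Pass to a subsequence along which one index $\nu\in\mathcal V$ attains $\rho$. Choose a ball on which $|\alpha_\nu|$ is bounded below, and let $b>0$ be its stationary mass. By Theorem 3.2, $H_i\ge c\rho$ for large $n$ whenever the transition starts in this ball. With probability at least $b/2$, at least $nb/2$ transitions start there. Thus $n\rho^2\to0$. The converse follows from (i).

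For the corollary, (i) shows that the two joint laws of parameter, states and data are within $C\sqrt n\,\rho$. The expected distance between the conditional laws given the data is at most twice the distance between the joint laws. ∎

## D Proof of Theorem 4.2

In this section $P_t$ and $w$ refer to $\theta^\dagger$. We may assume that $\eta\le1/2$. Set

$$
\iota=\min\{\omega/\rho,\ (\omega/\sqrt\Delta)^{1/2}\}.
$$

Then $\rho\le\iota$, $\rho\iota\le\omega$ and $\iota\to0$.

### D.1 Expansion in the parameter

We have $\mathcal L_\theta-\mathcal L_{\theta^\dagger}=\Delta^{-1}v(\theta)^\top\mathcal B_\theta$. The components of $\mathcal B_\theta$ are the averages, over the segment from $\theta^\dagger$ to $\theta$, of

$$
\partial_\beta V_{R,0}\cdot\nabla_R,\qquad \partial_\gamma V_{S,0}\cdot\nabla_S,\qquad \tfrac12\mathrm{tr}(\partial_\sigma a\,\nabla^2).
$$

Using Lemma A.1, define a vector $s_\beta=O(1)$ by

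$$
s_\beta P_\Delta=\Delta^{-1}\int_0^\Delta P_t\,\mathcal B_{(\beta,\gamma^\dagger,\sigma^\dagger)}P_{\Delta-t}\,dt .
$$

By Duhamel's formula, $s=s_{\beta^\dagger}$ is the exact score with respect to $v$.

A small $v$ does not force $\beta$ to be close to $\beta^\dagger$. We therefore treat $(\beta,v)$ as free variables, with $|v|\le\tau_0$ for a small constant $\tau_0$, and with $(\gamma,\sigma)$ determined by $v$.

**Lemma D.1.** *For every $L$ there is a vector $g(x,y;\beta,v)$ such that, when $v=v(\theta)$,*

$$
Q^M_\theta=(1+w+v^\top g)P_\Delta+O((\rho+|v|)^L)
$$

*in total variation. It satisfies $P[g]=0$, and all its derivatives in $(\beta,v)$ are $O(1)$. Moreover $g-s_\beta$ and its $\beta$-derivatives are $O(\iota+|v|)$.*

*Proof.* We first bound the dependence of $d_\nu$ on $\beta$. Put $r'_\nu=\min\{r_\nu,\Delta^{(k_\nu+1)/2}\}$. If $p_\nu<\infty$, then $\Delta^{-\|\nu\|/2}\partial_\beta e_\nu=O(r'_\nu/M)$. This follows from (A.1) if $|\nu|\ge2$, and from $p_\nu\ge1$ if $|\nu|=1$. Errors with $p_\nu=\infty$ are smaller than any power of $\delta$.

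Let $\nu'$ attain $\rho$. If $k_{\nu'}\le k_\nu$, use $\rho\le\omega\Delta^{-k_{\nu'}/2}$ and $r_\nu'\le\Delta^{(k_\nu+1)/2}$. Otherwise use $\rho\le\Delta^{k_{\nu'}/2}$ and $r'_\nu\le\omega\Delta^{-k_\nu/2}$. In both cases $\rho r_\nu'\le\omega\sqrt\Delta$. As $r_\nu'\le\rho$, this gives $r'_\nu\le\iota\sqrt\Delta$. Consequently

$$
d_\nu(\theta)-d_\nu(\theta^\dagger)=v^\top O(\iota/M).
$$

Apply Theorem 3.1 at $\theta$, and insert this decomposition in $U_M^\theta$. Replace each $P^\theta_t$ by its Duhamel series around $P_t$, truncated after $L$ factors $v^\top\mathcal B_\theta$. Lemma A.1 allows several parameter values in one word, so the truncation error is $O(|v|^{L})$.

The terms free of $v$ sum to $(1+w)P_\Delta$. The others define $v^\top gP_\Delta$. They are sums and integrals of words in $P_t$ that annihilate constants, and they depend on $(\beta,v)$ only through their coefficients. The first order term of $P_\Delta^\theta$ contributes $s_\beta+O(|v|)$ to $g$. Every other contribution carries a factor $|v|$, $\rho$ or $\iota$. ∎

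### D.2 Damping of the higher cumulants

The $\gamma$- and $\sigma$-components of $s_\beta$ are normalised scores of the model. The $\beta$-components, and their $\beta$-derivatives, are normalised scores at $\lambda=0$ of models with rough drift $V_{R,0}(\cdot,\beta^\dagger)+\lambda c$, where $c$ has bounded derivatives. The next lemma applies to each of these.

**Lemma D.2.** *Let $S$ be such a score, with associated $\dot m$ and $\dot\Sigma$ as in (4.1). Then $P[Sw]=O(\omega)$. Moreover, $S$ differs in $L^2$ by $O(\Delta^{c})$, for some $c>0$, from*

$$
S^0=\dot m^\top\Sigma^{-1}Y_1+\tfrac12\{Y_1^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}Y_1-\mathrm{tr}(\Sigma^{-1}\dot\Sigma)\}.
$$

*Proof.* We have $P[Sf(Y_1)]=\mathbb E[\partial f(Y_1)\cdot\dot Y]$, where $\dot Y$ is the normalised parameter derivative of $D_\Delta^{-1}X_\Delta$. So (W) expands both $SP_\Delta$ and $P_\Delta$ in powers of $\sqrt\Delta$.

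The truncated quotient of the two expansions is a polynomial in $Y_1$ with leading term $S^0$. It approximates $S$ in $L^1$ to any prescribed order. The same then holds in $L^2$, since both are bounded in $L^3$. This proves the second claim.

Let $\mathsf S$ be the $L^2$-projection of $S$ on the polynomials in $Y_1$ of degree at most $J$. For large $J$, the above shows that $\|S-\mathsf S\|_2$ is at most a prescribed power of $\Delta$. Since $\mathcal V$ is finite, we can fix $J$ so that $P[(S-\mathsf S)w]=O(\omega)$.

We claim that the coefficients of $\mathsf S$ of degree $k$ are $O(\Delta^{(k-2)_+/2})$. We may assume that $\sqrt\Delta\langle x\rangle^m$ is small for a large $m$, since otherwise powers of $\Delta$ are absorbed by the polynomial factor in $O(\cdot)$.

Write the formal cumulant generating function of $Y_1$ as $\Delta^{-1}\mathcal C(\zeta)$, with $\zeta=\sqrt\Delta\,\xi$. By (A.1), the series $\mathcal C$ and its normalised parameter derivative $\dot{\mathcal C}$ have coefficients $O(1)$. For a polynomial $f$ we have the formal identities

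$$
\frac{P[Se^{\xi^\top Y_1}]}{P[e^{\xi^\top Y_1}]}=\Delta^{-1}\dot{\mathcal C}(\zeta),\qquad
\frac{P[f(\sqrt\Delta Y_1)e^{\xi^\top Y_1}]}{P[e^{\xi^\top Y_1}]}=f(\partial\mathcal C+\Delta\partial_\zeta)1 .
$$

Work with polynomials of degree at most $J$, discarding higher powers of $\zeta$. The map $f\mapsto f(\partial\mathcal C+\Delta\partial_\zeta)1$ is within $O(\sqrt\Delta)$ of a substitution $f\mapsto f(\Sigma\zeta+\text{higher order terms})$. That substitution is block triangular with invertible diagonal blocks, so the map has inverse $O(1)$.

Let $f$ be the preimage of $\dot{\mathcal C}$. Then $\Delta^{-1}f(\sqrt\Delta Y_1)$ has the same inner products as $S$ with all polynomials of degree at most $J$. It therefore equals $\mathsf S$. This proves the claim for $k\ge2$. For $k\le1$ the claim follows from $\|\mathsf S\|_2\le\|S\|_2$.

Regard $\mathsf S$ as a function of the endpoint. By the chain rule and (R), $\nabla^\nu P_t\mathsf S$, evaluated along the process, is $O(\Delta^{k_\nu/2})$. Then (B.1) gives

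$$
P[\mathsf Sw]=U_M^{(1)}\mathsf S+O(\rho^2)=O\Big(\sum_{0<|\nu|<N}r_\nu\Delta^{k_\nu/2}+\rho^2\Big)=O(\omega).\qquad∎
$$

### D.3 The likelihood near the true value

Put $\tilde g=g/(1+w\mathbf 1_{|w|\le1/2})$. Since $P[g]=0$, all derivatives of $P[\tilde g]$ in $(\beta,v)$ are $O(\rho)$. At $v=0$ we have $P[\tilde g]=-P[s_\beta w]+O(\rho\iota)$, and likewise for the $\beta$-derivatives. By Lemma D.2,

$$
\partial_\beta^kP[\tilde g]=O(\omega+\rho|v|)\qquad\text{for all }k\ge0.\tag{D.1}
$$

A subscript $i$ will denote evaluation at $(X_{(i-1)\Delta},X_{i\Delta})$. We record three facts.

First, Burkholder's inequality and Sobolev embedding give

$$
\sup_{\beta,v}\Big|\frac1n\sum_i(\tilde g_i-P[\tilde g]_i)\Big|=O_{\mathbb P}(n^{-1/2}),\tag{D.2}
$$

and likewise for each partial derivative of $\tilde g$.

Second, by (H3), if $|f|\le\langle\cdot\rangle^m$ then $n^{-1}\sum_if(X_{i\Delta})$ has variance at most $C/(n\Delta)$.

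Third, by Lemma D.2, the averages $n^{-1}\sum_is_{\beta,i}s_{\beta,i}^\top$ converge in probability, uniformly in $\beta$. The limit $\mathcal I(\beta)$ is given by (4.1), with $\partial_\beta V_{R,0}$ averaged over the segment from $\beta^\dagger$ to $\beta$. By (H4),

$$
v(\theta)^\top\mathcal I(\beta)\,v(\theta)\ge c|v(\theta)|^2.\tag{D.3}
$$

Both (H4) and (D.3) remain true when the integrals are restricted to a large ball $\mathcal K$, which we now fix.

Let $\tau_n=n^{-\eta/2}$. Choose $\tau_n'$ with

$$
\omega+n^{-1/2}\ll\tau_n'\ll\min(\sqrt\Delta,\tau_n).
$$

Let $\mathrm{lg}$ be a smooth function with bounded derivatives that equals $\log(1+\cdot)$ on $[-\frac12,\frac12]$. Substitute $\beta=\beta^\dagger+\Delta^{-1/2}v_\beta$ and define

$$
\Lambda_n(v)=\sum_i\mathrm{lg}(v^\top\tilde g_i).
$$

By the moment bounds, $\max_i|w_i|$ and $\tau_n\max_i\sup|\tilde g_i|$ tend to zero in probability. So, with probability tending to one,

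$$
\prod_i(1+w_i+v^\top g_i)=e^{\Lambda_n(v)}\prod_i(1+w_i)\qquad\text{for all }|v|\le\tau_n .\tag{D.4}
$$

**The inner zone $|v|\le\tau_n'$.** Here $|v|/\sqrt\Delta\to0$, and the total derivative in $v$ is $\partial_v+\Delta^{-1/2}\partial_\beta$. The gradient of $v^\top\tilde g$ is therefore $s+o(1)$.

Its Hessian is $O(\Delta^{-1/2})$. By (D.1), the conditional mean of this Hessian is $O(\rho+\omega/\sqrt\Delta)$, which tends to zero. By (D.2), the average of its martingale part is $O_{\mathbb P}((n\Delta)^{-1/2})$. Also $\mathrm{lg}'(v^\top\tilde g)=1+O(|v|)$. Hence, uniformly in the inner zone,

$$
n^{-1}\partial_v^2\Lambda_n\to-\mathcal I\ \text{ in probability},\qquad n^{-1}\partial_v^2\,\mathbb E\Lambda_n\to-\mathcal I .
$$

The gradient of $n^{-1}\mathbb E\Lambda_n$ at zero is $b_n=\int P[\tilde g(\beta^\dagger,0)]d\mu$, and $|b_n|\le C\omega$ by (D.1). So $\mathbb E\Lambda_n$ has a unique critical point in the inner zone, namely

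$$
v_n^*=(\mathcal I^{-1}+o(1))\,b_n .\tag{D.5}
$$

Put $\mathcal Z_n=n^{-1/2}\sum_is_i$. By the martingale central limit theorem, $\mathcal Z_n\Rightarrow\mathcal N(0,\mathcal I)$.

Each summand of $\partial_v\Lambda_n(v_n^*)$ is $s_i+o(1)$ in $L^2$. Its conditional mean is $O(\omega)$, because the conditional mean of the Hessian is $O(1)$ and $|v_n^*|\le C\omega$. This conditional mean is centred under $\mu$, by the choice of $v_n^*$. By (H3), the sum of the conditional means, divided by $\sqrt n$, has variance at most $C\omega^2/\Delta\to0$. Thus $n^{-1/2}\partial_v\Lambda_n(v_n^*)=\mathcal Z_n+o_{\mathbb P}(1)$. Uniformly in the inner zone we obtain

$$
\Lambda_n(v_n^*+u/\sqrt n)-\Lambda_n(v_n^*)=u^\top\{\mathcal Z_n+o_{\mathbb P}(1)\}-\tfrac12u^\top\{\mathcal I+o_{\mathbb P}(1)\}u .\tag{D.6}
$$

Since $\Lambda_n(0)=0$, this also shows that $\Lambda_n(v_n^*)\ge-O_{\mathbb P}(1)$.

**The middle zone $\tau_n'\le|v|\le\tau_n$.** With probability tending to one,

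$$
\Lambda_n(v)\le v^\top\sum_i\tilde g_i-\tfrac13\sum_i(v^\top\tilde g_i)^2 .
$$

By (D.1) and (D.2), the first term is $o_{\mathbb P}(n|v|^2)$, uniformly in the zone. By (D.3), we get $\Lambda_n(v)\le-cn|v|^2$. As $\sqrt n\,\tau_n'\to\infty$, this zone carries negligible mass.

Together with (D.6) and dominated convergence, this shows that $e^{\Lambda_n}d\Pi$, normalised on $\{|v|\le\tau_n\}$, has the Gaussian limit claimed for $\bar\Pi_n$. Moreover, its total mass is at least $n^{-\dim\Theta}\exp\{\sup\Lambda_n-O_{\mathbb P}(1)\}$.

**Return to the likelihood of the scheme.** Let $\ell_i(\theta)$ be the ratio of the density of $Q_\theta^M$ to the true transition density. Put

$$
E_i(\theta)=|\ell_i(\theta)-1-w_i-v^\top g_i| .
$$

Fix $L'>\dim\Theta+2$. For $|v|\le\tau_n$, Lemma D.1 with $L$ large bounds the conditional mean of $E_i$ by $n^{-L'-1}\langle X_{(i-1)\Delta}\rangle^m$. Set $E_i$ to zero when $\langle X_{(i-1)\Delta}\rangle^m>n$. With probability tending to one this changes nothing.

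The relative error made by replacing $\prod_i\ell_i(\theta)$ with (D.4) is then at most $\prod_i(1+4E_i)-1$. The expectation of this bound is at most $Cn^{1-L'}$. By Fubini's theorem, its integral against $\Pi$ is $O_{\mathbb P}(n^{1-L'})$, which is negligible in view of the lower bound on the total mass.

Hence the restriction of $\bar\Pi_n$ to $\{|v|\le\tau_n\}$ has the claimed limit. Also $\sum_i\log(1+w_i)=O_{\mathbb P}(1+n\rho^2)$, so

$$
\int_{|v|\le\tau_n}\prod_i\ell_i(\theta)\,\Pi(d\theta)\ \ge\ n^{-\dim\Theta}\exp\{-O_{\mathbb P}(n^{1-2\eta})\}.\tag{D.7}
$$

### D.4 The outer zone

We first show that, with probability tending to one, every $\theta$ with $|v(\theta)|\ge\tau_n$ satisfies

$$
\frac1n\sum_{i<n}\mathbf 1_{\mathcal K}(X_{i\Delta})\,d_{TV}\big(P^\theta_\Delta(X_{i\Delta},\cdot),P_\Delta(X_{i\Delta},\cdot)\big)\ge c\tau_n .\tag{D.8}
$$

Suppose that $|v|\le\tau_0$. By Duhamel's formula, the distance is $\frac12P[|v^\top s_\beta|]+O(|v|^2)$. For any measure, $\int|f|\ge(\int f^2)^2/\int|f|^3$. With (D.3), this bounds the left side of (D.8) below by $c|v|-C|v|^2$. That suffices if $\tau_0$ is small.

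Suppose that $|v|>\tau_0$. For large $n$, either $|\sigma-\sigma^\dagger|\ge\tau_0/2$ or $|\gamma-\gamma^\dagger|\ge\tau_0\sqrt\Delta/2$. By (H4) and the uniform law of large numbers, a fixed positive fraction of the observations lie at points of $\mathcal K$ where, respectively,

$$
|a(x,\sigma)-a(x,\sigma^\dagger)|\ge c\qquad\text{or}\qquad|V_{S,0}(x,\gamma)-V_{S,0}(x,\gamma^\dagger)|\ge c\sqrt\Delta .
$$

By (W), $P^\theta_\Delta(x,\cdot)$ is within $O(\sqrt\Delta)$ of $\mathcal N(\phi^\theta_\Delta(x),D_\Delta\Sigma_\theta(x)D_\Delta)$. At the points above, the two rescaled Gaussian laws have covariances, or means, that differ by a fixed amount. This proves (D.8).

Cover the outer zone by a net $\{\theta_l\}$ of mesh $n^{-2}$ and polynomial cardinality. Let $\mathcal A_l(x)$ be the set where the true transition density exceeds that of $\theta_l$. Define

$$
T_l=\sum_{i<n}\mathbf 1_{\mathcal K}(X_{i\Delta})\big\{\mathbf 1_{\mathcal A_l(X_{i\Delta})}(X_{(i+1)\Delta})-P_\Delta(X_{i\Delta},\mathcal A_l(X_{i\Delta}))\big\}.
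$$

Let $\mathcal E_n$ be the event that (D.8) holds and $\min_lT_l\ge-cn\tau_n/4$. By Azuma's inequality, its probability under the true law tends to one.

Let $|\theta-\theta_l|\le n^{-2}$. By Theorem 3.2 and Duhamel's formula, $Q^M_\theta$ is within $C(\rho+n^{-1})=o(\tau_n)$ of $P_\Delta^{\theta_l}$ on $\mathcal K$. On $\mathcal E_n$, the compensator of $T_l$ under $\bar{\mathbb P}^n_\theta$ is therefore at most $-3cn\tau_n/4$. Azuma's inequality now gives $\bar{\mathbb P}^n_\theta(\mathcal E_n)\le e^{-c'n\tau_n^2}$. Hence

$$
\mathbb E\Big[\mathbf 1_{\mathcal E_n}\int_{|v|>\tau_n}\prod_i\ell_i(\theta)\,\Pi(d\theta)\Big]\le e^{-c'n^{1-\eta}} .
$$

This is negligible against (D.7), which proves (i) for $\bar\Pi_n$.

For $\Pi_n$, repeat the proof with $U_M^\theta=P_\Delta^\theta$. Then $w=0$ and $b_n=0$, so $v_n^*=0$, while $\mathcal Z_n$ is unchanged. Part (ii) follows from (i).

For (iii), let $\rho/\omega$ be bounded. Then $\rho\iota=o(\omega)$, and Lemma D.2 gives $b_n=-\int P[s^0w]\,d\mu+o(\omega)$. The components of $s^0$ are quadratic polynomials in $Y_1$. Formula (C.1) evaluates the integral as $\mathsf b+o(\omega)$, and (D.5) completes the proof. ∎

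## E Calculations for Section 4.3

At $\gamma=1$ we have

$$
\Sigma^{-1}=\sigma^{-2}\begin{pmatrix}4&-6\\-6&12\end{pmatrix},\qquad \mathcal I_{\sigma\sigma}=\frac4{\sigma^2},\qquad \mathcal I_{\gamma\gamma}=\frac{12\,\mu(x_R^2)}{\sigma^2}.
$$

By (4.3), $\sigma_n^*/\sigma-1=-\frac14\mu(\mathrm{tr}\,\Sigma^{-1}\mathsf C)+o(\omega)$.

Up to $O(\varepsilon^3)$, the vector $Y^\delta$ is centred Gaussian with covariance $\Sigma-\beta\sigma^2\delta\,(1,\tfrac12)^{\otimes2}$. We also use the following observation. If all cumulants of $\chi$ and $Y^\delta$ agree up to $O(\varepsilon^k)$, then $\rho\le M^{-p}\Delta^{k/2}$. In each case below this bound is attained by an index with $|\nu|\le2$, so that $\omega=\rho$.

*Euler–Maruyama.* Here $p=1$ and $k=0$. The cross-covariance error is $-\sigma^2\delta^2/2$ to leading order, which gives $r_\nu=M^{-1}$. With the smooth variance error $-\sigma^2\delta^3/3$, we find $\mathrm{tr}\,\Sigma^{-1}\mathsf C=2M^{-2}+o(M^{-1})$. Also $\mathsf m=O(\sqrt\Delta/M)$. Since (4.2) forces $M\to\infty$, we get $\mathsf b=o(\omega)$.

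*Elliptic scheme of IBG.* Here $p=2$ and $k=0$. The integral $\int_0^\delta B_t\,dt$ is replaced by $\delta B_\delta/2$. The smooth variance error is then $-\sigma^2\delta^3/12$ to leading order, which gives $r_\nu=M^{-2}$. All other errors are of smaller order, and $\mathrm{tr}\,\Sigma^{-1}\mathsf C\sim-M^{-2}$.

*Local Gaussian scheme.* Here $p=1$ and $k=2$. To leading order in each entry, $e_{(2)}=\beta\sigma^2\delta^2(1,\delta/2)^{\otimes2}$. The rough variance gives $r_\nu=\Delta/M$, and

$$
\mathsf C\sim\frac{\beta\sigma^2\delta}{M}\sum_{j=0}^{M-1}\Big(1,\frac{j+1/2}{M}\Big)^{\otimes2},\qquad \mathrm{tr}\,\Sigma^{-1}\mathsf C\sim\beta\delta\,(2-M^{-2}).
$$

*Hypo-elliptic scheme of IBG.* Here $p=2$. At unit step, the substitute for $\int_0^1\int_0^tB_s\,ds\,dt$ has covariance $\frac16$ with $B_1$ and $\frac18$ with $\int_0^1B_t\,dt$. These are the exact values, so $k=3$.

The scheme omits the term $\delta^3\mathcal LV_{R,0}/6$ from the smooth mean, where $\mathcal LV_{R,0}=\beta^2x_R+\beta U'-U''x_R$. This gives $r_\nu=\Delta^{3/2}M^{-2}$ and

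$$
\mathsf m=-\tfrac16\Delta^{3/2}M^{-2}\,(0,\ \mathcal LV_{R,0})^\top+o(\omega).
$$

Under $\mu$, the coordinate $x_R$ is centred and independent of $x_S$. Formula (4.3) then gives $\gamma_n^*-1=\delta^2\{\beta^2-\mu(U'')+o(1)\}/6$.
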